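# Sharp Limits on the Selected Mediation Formula When an Ordinal Mediator Is Coarsened

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan et al. (2025) identify natural indirect effects under sample selection, and apply their formula to a four-point mediator reduced to two classes. We determine how much of the indirect effect of a binary exposure is guaranteed to survive such a reduction. Suppose the mediator satisfies proportional odds within covariate strata, and the cut points may depend on the stratum. Then the best coarsening into $L$ classes retains at least a fraction $\lambda_L$ of the effect, where $\lambda_L$ is the largest eigenvalue of the kernel $\frac12 1\{|s-t|\le1\}$ on $[0,L-1]$. This holds for every outcome regression, odds ratio and number of levels, and an explicit construction shows that no larger constant does. We find $\lambda_2=1/2$, $\lambda_3=1/(2\arctan\frac34)$ and $1-\lambda_L\sim\pi^2/(6L^2)$. If effects are also monotone, the best fixed quantile cuts guarantee exactly $\cos^2(\pi/2L)$, and the sharp constant for $k$ conditionally independent parallel mediators is $\lambda_L^k$. For monotone models with a probit link, or with common cuts and unrestricted covariate effects, the guarantee on a $K$-point scale falls to $(L-1)/(K-1)$.

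**Keywords:** Causal Inference, Coarsening, Mediation Analysis, Proportional Odds, Selection Bias

## 1 Introduction

Mediators in clinical research are often ratings on an ordered scale, and analysts often merge adjacent ratings because some cells are sparse. The merged variable need not carry all of the mediator's influence on the outcome. Whatever it misses is reported as a direct effect.

The liver transplantation study of Khan et al. (2025) is an example. Those authors give graphical conditions under which a reweighted mediation formula corrects for sample selection. They use it to ask how much of the effect of insurance status on transplant listing passes through a psychosocial review. The review has four grades, and the analysis uses a binary flag. The formula is exact if listing depends on the review only through that flag. We ask how far it can be extended when listing depends on the grade.

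Most earlier work concerns the algebraically equivalent problem of stratifying on a confounder. Cochran (1968) calculated the share of bias removed for particular distributions and regressions. His calculations are the source of the rule that five strata remove about 90% (Rosenbaum and Rubin, 1984). Ogburn and VanderWeele (2013) showed that, under monotonicity, adjustment for a coarsened confounder lands between the crude and the true effect; see also Gabriel et al. (2022), and Ogburn and VanderWeele (2012) for misclassified binary mediators. These results give the direction of the error but not its size. Ou and Nabi (2026) bound the coarsening bias of the mediation functional in terms of bin widths and the slope of a smooth outcome regression. Whitehead (1993) quantified the efficiency lost by grouping in tests under proportional odds. We know of no earlier sharp guarantee on the retained share of the effect that holds for every outcome regression.

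This paper makes three contributions. First, under proportional odds we find the exact worst-case share retained by the best $L$-class coarsening, for every $L$. The matching example defeats even an analyst who knows the outcome regression. Second, for monotone proportional odds models we find the exact guarantee for any given cuts. This yields bounds computable from coarsened data and a worst-case form of Cochran's rule. Third, we show how the guarantee deteriorates with another link, with cuts shared across strata, and with several mediators.

## 2 Background

### 2.1 The Selected Mediation Formula

Let $X\in\{0,1\}$ be the exposure, $M\in\{1,\dots,K\}$ the mediator, $Y$ an outcome with finite mean, and $S$ the selection indicator. The covariates $Z$ take finitely many values, and the population distribution of $Z^T\subseteq Z$ is known. Write

$$p_x(j\mid z)=p(M=j\mid X=x,z,S=1),\qquad \mu_j(z)=E[Y\mid X=1,M=j,z,S=1],$$

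and $\omega(z)=p(z\setminus z^T\mid z^T,S=1)\,p(z^T)$. We assume that every $p_x(j\mid z)$ is defined and positive.

Theorem 2 of Khan et al. (2025) has two hypotheses. The pair $(Z,Z^T)$ must satisfy the Generalized Adjustment Criterion of Correa et al. (2018) for the effect of $X$ on $Y$, and $Z\cup\{S\}$ must block all backdoor paths between $M$ and $Y$. Its conclusion gives

$$E[Y(1,M(x))]=\sum_z\omega(z)\sum_j\mu_j(z)\,p_x(j\mid z).\tag{1}$$

We assume that (1) holds for the full scale, and make no other use of the graph. The natural indirect effect $E[Y(1)]-E[Y(1,M(0))]$ is then

$$\mathrm{NIE}=\sum_z\omega(z)I(z),\qquad I(z)=\sum_j\mu_j(z)\{p_1(j\mid z)-p_0(j\mid z)\}.\tag{2}$$

Our examples have independent errors, $Z^T=Z$, and edges among $X\to M\to Y$, $X\to Y$, $Z\to M$, $Z\to Y$ and $Z\to S$. This is the graph in Figure 1(b) of Khan et al., where (1) holds.

### 2.2 Coarsening an Ordinal Mediator

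**Definition 1 (Coarsening).** An $L$-class coarsening $C$ assigns to each $z$ a set $C_z\subseteq\{1,\dots,K-1\}$ of at most $L-1$ cuts. A cut at $j$ separates levels $j$ and $j+1$. The coarsening is *common* if $C_z$ does not depend on $z$.

Let $B$ be the class containing $M$. Evaluating (2) with $B$ in place of $M$ gives quantities $I_C(z)$ and $\mathrm{NIE}_C$. When $\mathrm{NIE}\ne0$, we say that $C$ *retains* the fraction $\mathrm{NIE}_C/\mathrm{NIE}$. Coarsening leaves the total effect unchanged, so $\mathrm{NIE}-\mathrm{NIE}_C$ is also the error in the natural direct effect.

Denote the cumulative probabilities of the unexposed and the exposed by

$$v_j(z)=\sum_{i\le j}p_0(i\mid z),\qquad u_j(z)=\sum_{i\le j}p_1(i\mid z).$$

**Definition 2 (Proportional Odds).** The model satisfies proportional odds (McCullagh, 1980) if for each $z$ there is $\psi(z)>0$ such that

$$\frac{v_j(z)}{1-v_j(z)}=\psi(z)\,\frac{u_j(z)}{1-u_j(z)},\qquad 1\le j<K.$$

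**Definition 3 (Monotonicity).** The model is monotone if, for each $z$, $\mu_j(z)$ is nondecreasing in $j$ and $v_j(z)\ge u_j(z)$ for all $j$.

## 3 Retention of Mediation Effects under Coarsening

Throughout, $L\ge2$. Proofs are in the appendix.

### 3.1 The Best Coarsening

Let $\lambda_L$ be the largest eigenvalue of the operator

$$(Tf)(t)=\frac12\int_{[0,L-1]\cap[t-1,t+1]}f(s)\,ds\qquad\text{on } L^2[0,L-1].$$

**Theorem 1.**

*(a) Under proportional odds there is a random $L$-class coarsening $C$, whose law depends only on $L$ and the distributions $p_0(\cdot\mid z)$, such that*

$$E_C[\mathrm{NIE}_C]=\lambda_L\,\mathrm{NIE}.$$

*In particular, if $\mathrm{NIE}\neq0$, some $L$-class coarsening retains at least $\lambda_L$.*

*(b) For every $K>L$ and $\psi>1$ there is a monotone proportional odds model with $K$ levels and odds ratio $\psi$ in which $\mathrm{NIE}>0$ and every $L$-class coarsening retains at most $\lambda_LK/(K-1)$. The model has a binary outcome, no covariate effects and no direct effect.*

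*(c) We have $\lambda_2=\frac12$, $\lambda_3=1/(2\arctan\frac34)\approx0.777$ and $\lambda_4\approx0.878$. In general,*

$$\frac{L-1}{\pi}\sin\frac{\pi}{L-1}\le\lambda_L\le\frac L\pi\sin\frac\pi L,$$

*so $1-\lambda_L=\pi^2/(6L^2)+O(L^{-3})$.*

Thus $\lambda_L$ is the best constant valid for all scales. Part (a) needs no assumption on the outcome regression. The identity holds within each stratum, so it holds for any selection weights.

The proof turns the retained effect into the area of a polygon inscribed in a concave arc. Averaging over a one-parameter family of polygons is the idea behind Sas's (1939) theorem that ellipses are the hardest convex bodies to approximate from inside. Here the polygon must contain both ends of the arc, and the extremal arc is built from the leading eigenfunction of $T$. The number $1/\arctan\frac34$ also arises in counting Lipschitz functions on grids (Korsky et al., 2024).

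### 3.2 A Coarsening Fixed in Advance

Cuts are usually chosen without knowing the outcome regression. Each class occupies an interval $(a,b]$ of cumulative probability among the unexposed. Define

$$\rho(a,b)=\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2.$$

Let $\rho(z)$ be the minimum of $\rho(a,b)$ over the classes in stratum $z$ that contain two or more levels, with $\rho(z)=1$ if there are none.

**Theorem 2.**

*(a) In a monotone proportional odds model, any coarsening with at least one cut in each stratum satisfies*

$$\mathrm{NIE}_C\ \le\ \mathrm{NIE}\ \le\ \sum_z\omega(z)\,\frac{I_C(z)}{\rho(z)}.$$

*(b) Fix $0=b_0<b_1<\dots<b_L=1$, $\psi>1$ and $\delta>0$, and put $\rho^*=\min_i\rho(b_{i-1},b_i)$. There are two monotone proportional odds models with $L+1$ levels and odds ratio $\psi$, and a coarsening with boundaries $b_i$, for which the laws of $(Z,S,X,B,Y)$ coincide. Their indirect effects are positive and have ratio less than $\rho^*+\delta$.*

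*(c) The largest possible $\rho^*$ is $\cos^2(\pi/2L)$, attained only at $b_i=\sin^2(i\pi/2L)$. Equal-frequency classes give $\rho^*=1-1/L$.*

The bounds in (a) use only the coarsened data and the external covariate distribution. Part (b) shows that the factor $\rho^*$ limits every method based on those data, not only the mediation formula.

**Table 1.** Worst-case retention in monotone proportional odds models.

| Cuts | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|
| Equal frequency | 0.500 | 0.667 | 0.750 | 0.800 |
| Quantiles $\sin^2(i\pi/2L)$ | 0.500 | 0.750 | 0.854 | 0.905 |
| Tailored to the outcome ($\lambda_L$) | 0.500 | 0.777 | 0.878 | between 0.904 and 0.936 |

The first two rows require the scale to have thresholds at the stated quantiles. Otherwise they hold on average after the random rounding of Lemma 3.

The table gives Cochran's rule a worst-case form. Five classes, cut near the 9.5th, 34.5th, 65.5th and 90.5th percentiles of the unexposed, retain over 90% for every monotone outcome and every odds ratio. Quintiles guarantee only 80%. Four classes cannot guarantee 90%, however they are chosen.

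### 3.3 Other Links and Common Cuts

Theorem 1(a) uses both the logit link and the freedom to cut differently in different strata. Neither can be dropped.

**Theorem 3.** *Let $K>L$, and consider monotone models with $\mathrm{NIE}>0$.*

*(a) Some common $L$-class coarsening retains at least $(L-1)/(K-1)$.*

*(b) This constant is best possible in each of the following settings:*

- *(i) ordered probit models $u_j=\Phi(\alpha_j)$, $v_j=\Phi(\alpha_j+\beta)$, with any fixed $\beta>0$ and no covariates;*
- *(ii) common coarsenings of models $\operatorname{logit}p(M\le j\mid x,z,S=1)=\alpha_j-x\log\psi-\gamma(z)$, with any fixed $\psi>1$.*

*(c) If $|\gamma(z)|\le\Gamma$ for all $z$ in setting (ii), some common $L$-class coarsening retains at least $1-e^{\Gamma}(1-\lambda_L)$.*

Logit and probit links are often treated as interchangeable. Here the first allows a dichotomy to retain half the effect on any scale. Under the second, no fixed number of classes guarantees a positive share over all scales.

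### 3.4 Several Mediators

Let $M_1,\dots,M_k$ be parallel mediators, independent given $(X,Z,S=1)$. For $A\subseteq\{1,\dots,k\}$, the path-specific formula in Theorem 3 of Khan et al. gives the effect through the mediators in $A$ as

$$\mathrm{PSE}(A)=\sum_{z,m}\omega(z)\,\mu_m(z)\Big\{\prod_i p_1(m_i\mid z)-\prod_{i\in A}p_0(m_i\mid z)\prod_{i\notin A}p_1(m_i\mid z)\Big\}.$$

Write $\mathrm{PSE}$ for the effect through all $k$ mediators, and $\mathrm{PSE}_C$ for the same formula after each $M_i$ is coarsened into $L_i\geq 2$ classes. Monotonicity is now required in each coordinate.

**Theorem 4.** *Suppose the model is monotone, each mediator satisfies proportional odds, and $\mathrm{PSE}>0$. Then some choice of coarsenings has*

$$\mathrm{PSE}_C/\mathrm{PSE}\ \ge\ \prod_{i=1}^k\lambda_{L_i}.$$

*No larger constant holds for all such models.*

By Theorem 1(c), guaranteeing a fixed share with $L$ classes per mediator requires $L$ to be at least of order $\sqrt k$, and that order suffices.

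## 4 Numerical Example

The construction of Theorem 1(b) with $K=4$, $L=2$ and $\psi=3$ gives the following model, in which $Y$ depends on $X$ only through $M$.

| Level $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $p_0(j)$ | 0.25 | 0.25 | 0.25 | 0.25 |
| $p_1(j)$ | 0.10 | 0.15 | 0.25 | 0.50 |
| $p(Y=1\mid M=j)$ | 0.10 | 0.60 | 0.60 | 0.90 |

Here $E[Y(1)]=0.70$ and $E[Y(1,M(0))]=E[Y(0)]=0.55$, so $\mathrm{NIE}=0.15$. Each of the three dichotomies gives $\mathrm{NIE}_C=0.10$. All three report indirect and direct risk ratios of 1.17 and 1.09, while the true values are 1.27 and 1. A sensitivity analysis that moved the cut would find perfect agreement on a direct effect that does not exist.

## 5 Implications for the Liver Transplant Study

Khan et al. use one cut on a four-point scale. Under monotonicity, Theorem 3 guarantees that the best of the three common cuts retains a third of the indirect effect, and no more can be guaranteed in general.

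Theorem 2 is more informative about the cut actually used. If a fraction $b$ of the unexposed in a stratum receive the favorable flag, then $\rho(z)\ge\min(b,1-b)$.

The reported selection-adjusted risk ratios are 1.10 for the indirect effect and 1.39 for the total effect. On the difference scale, the mediated share is about 32%. Stratum-specific flag rates are not reported, so the following is only an illustration, and it ignores sampling error. Suppose those rates lie between 0.4 and 0.6, and that monotonicity and proportional odds hold. The share mediated by the full review then lies between 32% and 81%, and the direct risk ratio is at least 1.07. A direct effect would remain, but the review could be the main pathway.

## 6 Conclusion

Under proportional odds with stratum-specific cuts, the worst-case loss from optimally coarsening the mediator is exactly the fraction $1-\lambda_L$. This loss concerns the identified quantity, so a larger sample does not reduce it. It is also a relative measure: with a binary outcome, the extremal examples on long scales have small absolute effects.

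We have not determined the exact constant for each fixed $K$, which Theorem 1 locates within a factor $K/(K-1)$. We do not claim that Theorem 3(c) is sharp. Mediators that cause one another are a further open case.

## A Appendix

### A.1 Lemmas

Fix a stratum and omit $z$. Put $\Delta_j=\mu_{j+1}-\mu_j$ and $D_j=v_j-u_j$, with $u_0=v_0=0$ and $u_K=v_K=1$. Sums over thresholds run from $1$ to $K-1$.

For a finite set $A\subset[0,1]$ and $s\in[0,1]$, let $a\le s\le b$ be the nearest points of $A\cup\{0,1\}$ on each side of $s$. Define

$$\ell_A(s)=(s-a)(b-s),\qquad g_A(s)=s(1-s)-\ell_A(s)=ab(1-s)+(1-a)(1-b)s.\tag{3}$$

The function $g_A$ interpolates $s(1-s)$ linearly, and has slope $1-a-b$ between consecutive points $a<b$. The function $\ell_A$ is the variance of unbiased rounding to $A\cup\{0,1\}$, as in dual quantization (Pagès and Wilbertz, 2012).

**Lemma 1.** *Let $D^C_j$ be the linear interpolation, at $u_j$, of the points $(u_i,D_i)$ with $i\in C\cup\{0,K\}$. Then*

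$$I=\sum_j\Delta_jD_j,\qquad I_C=\sum_j\Delta_jD_j^C.\tag{4}$$

*Under proportional odds, put $q_j=\psi(1-v_j)+v_j$, $w_j=(\psi-1)\Delta_j/q_j$ and $A=\{v_j:j\in C\}$. Then*

$$I=\sum_jw_j\,v_j(1-v_j),\qquad I_C=\sum_jw_j\,g_A(v_j).\tag{5}$$

**Proof:** Consider a class $\{i+1,\dots,i'\}$. Its outcome mean among the exposed is $\sum_{i<j\le i'}\mu_jp_1(j)/(u_{i'}-u_i)$. So coarsening replaces $p_0(j)$ in (2) by

$$\tilde p(j)=p_1(j)\,\frac{v_{i'}-v_i}{u_{i'}-u_i}.$$

The cumulative probabilities of $\tilde p$ are

$$\tilde v_j=v_i+(v_{i'}-v_i)\frac{u_j-u_i}{u_{i'}-u_i}=u_j+D_j^C.$$

Summation by parts gives (4).

Under proportional odds, $u_j=v_j/q_j$. Hence $D_j=(\psi-1)v_j(1-v_j)/q_j$ and $u_j-u_i=\psi(v_j-v_i)/(q_iq_j)$. It follows that $\tilde v_j-v_i=(v_j-v_i)q_{i'}/q_j$, and so

$$D_j-D^C_j=v_j-\tilde v_j=\frac{(\psi-1)(v_j-v_i)(v_{i'}-v_j)}{q_j}.$$

Substituting in (4) gives (5). ∎

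From now on, $n=L-1$ and $\lambda=\lambda_L$.

**Lemma 2.** *The eigenvalue $\lambda$ has an eigenfunction $f$ that is positive, Lipschitz and log-concave on $[0,n]$, with $f(n-t)=f(t)$ and $\int_0^nf=1$. Extend $f$ by zero and put $F(t)=\int_{-\infty}^tf$. Then*

$$2\lambda f(t)=F(t+1)-F(t-1),\qquad 2\lambda f'(t)=f(t+1)-f(t-1).\tag{6}$$

*The first identity holds on $[0,n]$, and the second at non-integer $t\in(0,n)$.*

**Proof:** The operator $T$ is compact and self-adjoint. For $m>n$ the kernel of $T^m$ is positive, because any two points of $[0,n]$ are joined by $m$ steps of length less than one. Jentzsch's (1912) theorem says that the leading eigenvalue of such a kernel is simple and has a positive eigenfunction. Apply it with $m$ even. It follows that $\lambda$ is simple, has a positive eigenfunction $f$, and exceeds all other eigenvalues of $T$ in modulus.

Simplicity gives the symmetry. The equation $Tf=\lambda f$ is the first identity in (6). It shows that $f$ is Lipschitz and positive on the closed interval, and differentiation gives the second identity.

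For log-concavity we iterate, as in Brascamp and Lieb (1976). Convolutions of log-concave functions are log-concave (Prékopa, 1973), and so are restrictions to intervals. Hence each $\lambda^{-m}T^m1$ is log-concave. These functions converge in $L^2$ to a positive multiple of $f$. Since $T$ is bounded from $L^2$ to the supremum norm, they converge uniformly, and $f$ is log-concave. ∎

**Lemma 3.** *Given thresholds $0=v_0<\dots<v_K=1$ and a finite set $A\subset[0,1]$, there is a random set $A'\subseteq\{v_0,\dots,v_K\}$ with $|A'|\le|A|$ and $E\,g_{A'}(v_j)=g_A(v_j)$ for every $j$.*

**Proof:** Draw independent uniform points $\xi_j$ in the cells $(v_{j-1},v_j]$. For $s$ in cell $j$, let $r(s)=v_j$ if $s\ge\xi_j$, and $r(s)=v_{j-1}$ otherwise. Put $r(0)=0$. The map $r$ is nondecreasing, fixes every threshold, and satisfies $E\,r(s)=s$. Take $A'=r(A)$.

If $v_j\in A\cup\{0,1\}$, both $\ell_A(v_j)$ and $\ell_{A'}(v_j)$ vanish. Otherwise let $a<v_j<b$ be its neighbors in $A\cup\{0,1\}$. Since $r$ is nondecreasing,

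$$\ell_{A'}(v_j)=(v_j-r(a))(r(b)-v_j).$$

The points $a$ and $b$ do not share a cell, so the two factors are independent. The expectation is therefore $\ell_A(v_j)$. ∎

**Lemma 4.** *Let $U$ be uniform on $(0,1)$, and let $A_U=\{F(U+i):0\le i<n\}$. Then $E\,g_{A_U}(s)=\lambda s(1-s)$ for all $s\in[0,1]$.*

**Proof:** Write $s=F(t)$ with $0<t<n$. Let $U'$ be the fractional part of $t-U$, which is uniform. Almost surely, the neighbors of $s$ in $A_U\cup\{0,1\}$ are $F(t-U')$ and $F(t-U'+1)$. This includes the end classes, since $F=0$ to the left of $0$ and $F=1$ to the right of $n$.

The expected slope of $g_{A_U}$ at $s$ is thus $1-\int_{t-1}^{t+1}F$. By (6), its derivative in $t$ is $-2\lambda f(t)$. So the expected slope equals $c-2\lambda s$ for a constant $c$. Integrating and using $g_{A_U}(0)=g_{A_U}(1)=0$ gives the claim. ∎

The last lemma bounds the area of every inscribed polygon. Its proof slides an arbitrary configuration onto a family of stationary ones, a comparison familiar from the variational theory of twist maps (Bangert, 1988).

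**Lemma 5.** *For $0\le t_1\le\dots\le t_n\le n$, with $t_0=-\infty$ and $t_{n+1}=+\infty$,*

$$J(t_1,\dots,t_n):=\sum_{i=1}^nf(t_i)\{F(t_{i+1})-F(t_{i-1})\}\ \le\ 2\lambda\int_0^nf^2.$$

**Proof:** For non-integer $t\in(0,n)$, define

$$d_t(y)=f'(t)F(y)-f(t)f(y),\qquad y\in[-\infty,\infty].$$

At almost every $y\in[0,n]$ its derivative is $f(t)f(y)\{(\log f)'(t)-(\log f)'(y)\}$. By log-concavity, this is nonpositive for $y<t$ and nonnegative for $y>t$. For $y<0$, $d_t$ is constant and exceeds $d_t(0)$. For $y>n$, it is constant and exceeds $d_t(n)$. Hence $d_t$ is nonincreasing on $[-\infty,t]$ and nondecreasing on $[t,\infty]$. From (6) and direct differentiation,

$$d_t(t+1)=d_t(t-1),\qquad \frac{\partial J}{\partial t_i}=d_{t_i}(t_{i+1})-d_{t_i}(t_{i-1}).\tag{7}$$

Fix an ordered configuration $y=(y_1,\dots,y_n)$ in $[0,n]$. We use three paths of ordered configurations, indexed by $\tau$. Along each, $J$ is Lipschitz. Except at finitely many $\tau$, each coordinate is either locally constant or moves at unit speed through a non-integer point. So $dJ/d\tau$ is the sum of the partial derivatives (7) over the moving coordinates.

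*First path.* Let $t_i=\min(y_i,\,i-1+\tau)$ for $0\le\tau\le n$. It runs from $y'$, where $y_i'=\min(y_i,i-1)$, to $y$. If $t=t_i$ is moving, then $t_{i-1}\le t-1$, so $d_t(t_{i-1})\ge d_t(t-1)$. If $i<n$, then $t\le t_{i+1}\le t+1$. If $i=n$, then $t+1>n$. In both cases $d_t(t_{i+1})\le d_t(t+1)$. By (7), $J(y)\le J(y')$.

*Second path.* Let $t_i=\max(y'_i,\,i-1+\tau)$ for $-n\le\tau\le0$. It runs from $y'$ to $(0,1,\dots,n-1)$. A moving coordinate $t=t_i$ has $i\ge2$, $t-1\le t_{i-1}\le t$ and $t_{i+1}\ge t+1$. Its partial derivative is therefore nonnegative, and $J(y')\le J(0,1,\dots,n-1)$.

*Third path.* Let $t_i=i-1+\tau$ for $0\le\tau\le1$. All the partial derivatives vanish by (7), so $J$ is constant. By (6), its value is $2\lambda\sum_if(i-1+\tau)^2$. Integrating over $\tau$ shows that $J(0,1,\dots,n-1)=2\lambda\int_0^nf^2$. ∎

### A.2 Proof of Theorem 1

**(a)** In each stratum, draw $A_U$ as in Lemma 4 and round it as in Lemma 3, obtaining $A'$. Let $C_z=\{j:1\le j<K,\ v_j\in A'\}$. This set has at most $L-1$ elements, and

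$$E\,g_{A'}(v_j)=\lambda v_j(1-v_j)\quad\text{for every }j.\tag{8}$$

By (5), $E\,I_C(z)=\lambda I(z)$. Multiply by $\omega(z)$ and sum.

**(b)** Define $h$ on $[0,1]$ by $h(F(t))=f(t)$ for $0\le t\le n$. It is positive, Lipschitz and symmetric about $1/2$. Its derivative at $F(t)$ is $(\log f)'(t)$, so it is concave. Also $\int_0^1h=\int_0^nf^2$.

Take $v_j=j/K$, and define $u_j$ by proportional odds with ratio $\psi$. Put $H_0=H_K=0$, and for $1\le j<K$ put

$$H_j=h(j/K),\qquad \bar w_j=K(2H_j-H_{j-1}-H_{j+1}).$$

Concavity and positivity of $h$ give $\bar w_j\ge0$. Choose $\Delta_j$ to be a common positive multiple of $q_j\bar w_j$, small enough that all $\mu_j$ can lie in $[0,1]$. Let $p(Y=1\mid X,M=j)=\mu_j$, and use this model in every stratum. It is monotone and has no direct effect. The weights $w_j$ in (5) are a positive multiple of $\bar w_j$, so we may compute retention with $\bar w_j$.

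Take cuts $c_1<\dots<c_m$, put $c_0=0$ and $c_{m+1}=K$, and let $A=\{v_{c_1},\dots,v_{c_m}\}$. Both $H$ and $g_A$ vanish at the endpoints. The slope of $g_A$ changes only at the points $v_{c_i}$, where it falls by $v_{c_{i+1}}-v_{c_{i-1}}$. Summing by parts twice gives

$$\sum_j\bar w_j\,g_A(v_j)=\sum_{i=1}^mH_{c_i}\,(v_{c_{i+1}}-v_{c_{i-1}}).\tag{9}$$

If $m=0$, this is zero. If $1\le m\le n$, it equals $J$ at the points $F^{-1}(v_{c_i})$, with one point repeated as needed; repetition does not change the sum. By Lemma 5, (9) is then at most $2\lambda\int_0^1h$.

Applying (9) with every threshold as a cut gives the uncoarsened value:

$$\sum_j\bar w_j\,v_j(1-v_j)=\frac2K\sum_{j=1}^{K-1}h(j/K)\ \ge\ 2\int_{1/(2K)}^{1-1/(2K)}h\ \ge\ 2\Big(1-\frac1K\Big)\int_0^1h.$$

The first inequality is Jensen's. The second holds because $h$ is symmetric and concave. So $\mathrm{NIE}>0$, and the retention is at most $\lambda K/(K-1)$.

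**(c)** For $n=1$, $Tf$ is the constant $\frac12\int_0^1f$, so $\lambda_2=\frac12$.

For $n=2$, the second identity in (6) shows that $(f(t),f(t+1))$ rotates clockwise at angular speed $1/(2\lambda)$ for $0<t<1$. It stays in the positive quadrant. The first identity and symmetry give $2\lambda(f(0),f(1),f(2))=(\frac12,1,\frac12)$. Hence

$$1/(2\lambda)=\arctan2-\arctan\tfrac12=\arctan\tfrac34.$$

For $n=3$, (6) shows that $f(t)+f(t+2)$ is constant on $[0,1]$. Integrating and using symmetry gives $f(0)+f(1)=2F(1)=4\lambda f(0)$. The vector $\big(\{f(t)-f(t+2)\}/\sqrt2,\ f(t+1)\big)$ rotates clockwise at speed $1/(\sqrt2\lambda)$ in the upper half-plane. Its endpoints are mirror images in the vertical axis. Therefore

$$\tan\frac1{2\sqrt2\,\lambda}=\frac{f(1)-f(0)}{\sqrt2f(1)}=\frac{4\lambda-2}{\sqrt2\,(4\lambda-1)}.$$

The general bounds below place $\lambda_4$ in $(\frac12,1)$. On that interval the left side decreases and the right side increases, and the unique root is $0.878$ to three decimals.

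For the general bounds, note that a sinusoid $\varphi$ of frequency $\kappa$ satisfies

$$\tfrac12\int_{t-1}^{t+1}\varphi=\frac{\sin\kappa}{\kappa}\,\varphi(t).$$

The value $T\varphi(t)$ omits the part of this integral outside $[0,n]$. For $\varphi(t)=\sin(\pi t/n)$, the omitted part is nonpositive. For $\varphi(t)=\sin(\pi(t+\frac12)/L)$, it is nonnegative, because

$$\int_y^0\varphi=\frac L\pi\Big\{\cos\frac{\pi(y+1/2)}{L}-\cos\frac{\pi}{2L}\Big\}\ge0\qquad(-1\le y\le0),$$

and symmetrically at the right end. Both functions are positive on $(0,n)$. Pairing with $f$ and using $\langle T\varphi,f\rangle=\lambda\langle\varphi,f\rangle$ gives the two bounds. ∎

### A.3 Proof of Theorem 2

**(a)** If $a<s<b$ with $a,b$ consecutive class boundaries, then (3) and the Cauchy–Schwarz inequality give

$$1\ \ge\ \frac{g_A(s)}{s(1-s)}=\frac{ab}{s}+\frac{(1-a)(1-b)}{1-s}\ \ge\ \rho(a,b).\tag{10}$$

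At a cut the ratio is one. Monotonicity gives $w_j\ge0$, so (5) yields $\rho(z)I(z)\le I_C(z)\le I(z)$. No class is all of $(0,1]$, so $\rho(z)>0$. Summing over $z$ proves the claim.

**(b)** Take a class $(a,b]$ attaining $\rho^*$. If $0<a<b<1$, the last inequality in (10) is an equality when $\operatorname{logit}s$ is the average of $\operatorname{logit}a$ and $\operatorname{logit}b$. If $a=0$, equality is approached as $s\downarrow0$. If $b=1$, it is approached as $s\uparrow1$. Choose $s$ with ratio below $\rho^*+\delta$, and use the thresholds $b_1,\dots,b_{L-1}$ together with $s$.

Let $Y$ be binary, with no covariate effects. In the first model, $\mu$ has a single upward jump, at $s$. Then $0<\mathrm{NIE}_C/\mathrm{NIE}<\rho^*+\delta$. In the second model, replace each $\mu_j$ by its class mean among the exposed, and change nothing else. This model is monotone and has the same law of $(Z,S,X,B,Y)$. Its indirect effect equals the $\mathrm{NIE}_C$ of the first model.

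**(c)** Write $b_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. Then $\rho(b_{i-1},b_i)=\cos^2(\theta_i-\theta_{i-1})$. The $L$ increments sum to $\pi/2$, which proves the first claim. For the second,

$$1-\rho(b_{i-1},b_i)=\sin^2(\theta_i-\theta_{i-1})\le\sin(\theta_i-\theta_{i-1})\sin(\theta_i+\theta_{i-1})=b_i-b_{i-1},$$

with equality for the first class. ∎

Rounding the optimal boundaries by Lemma 3 gives expected retention at least $\cos^2(\pi/2L)$ in every monotone proportional odds model. Theorem 1(b) then implies $\lambda_L\ge\cos^2(\pi/2L)$, as used in Table 1.

### A.4 Proof of Theorem 3

**(a)** By (4), $\mathrm{NIE}=\sum_jN_j$ with $N_j=\sum_z\omega(z)\Delta_j(z)D_j(z)\ge0$. Every $D_j^C$ is nonnegative, and $D_j^C=D_j$ at a cut. So a common coarsening has $\mathrm{NIE}_C\ge\sum_{j\in C}N_j$. Cut at the $L-1$ thresholds with the largest $N_j$.

**(b)(i)** We use a ladder of increasingly rare levels, similar in spirit to lower-bound examples for quantizers (Bhatt et al., 2021). As $\alpha\to-\infty$, the difference $\Phi(\alpha+\beta)-\Phi(\alpha)$ tends to zero, while its ratio to $\Phi(\alpha)$ tends to infinity. Given $\delta>0$, we can therefore choose $\alpha_{K-1}>\dots>\alpha_1$ successively so that

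$$D_i\le\delta D_j\quad\text{and}\quad D_j/u_j\le\delta D_i/u_i\qquad(1\le i<j<K).$$

Suppose $j$ is not a cut, and let $i<j<i'$ be its neighbors in $C\cup\{0,K\}$. Since $D_0=D_K=0$,

$$D_j^C\le D_i+D_{i'}\,u_j/u_{i'}\le2\delta D_j.$$

Take $\Delta_j$ proportional to $1/D_j$. By (4), every coarsening retains at most $(L-1)/(K-1)+2\delta$.

**(b)(ii)** Let $Z$ be uniform on $\{1,\dots,K-1\}$ in the population. For $R>0$, take $\alpha_j=Rj$, $\gamma(z)=Rz$ and $\mu_j(z)=\frac14+\frac12 1\{j>z\}$. In stratum $z$ the outcome jumps only at the threshold $v_z(z)=\frac12$, so all strata have the same $I(z)>0$.

Put $\delta=1/(1+e^R)$. If $z$ is not a cut, the neighboring class boundaries satisfy $a\le\delta$ and $b\ge1-\delta$. By (10), that stratum retains at most $4\delta$. A common coarsening thus retains at most $(L-1)/(K-1)+4\delta$. Let $R\to\infty$.

**(c)** Draw a common $C$ by the construction of Theorem 1(a), using the reference thresholds $s_j=1/(1+e^{-\alpha_j})$. By (8), the relative loss $(s-a)(b-s)/\{s(1-s)\}$ has mean $1-\lambda$ at each $s=s_j$.

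The thresholds of stratum $z$ are the images of the $s_j$ under $s\mapsto cs/\eta(s)$, where $c=e^{-\gamma(z)}$ and $\eta(s)=1-s+cs$. This map fixes $0$ and $1$, and sends a difference $s-a$ to $c(s-a)/\{\eta(s)\eta(a)\}$. It therefore multiplies the relative loss by

$$\frac{c}{\eta(a)\eta(b)}\le\max(c,1/c)\le e^\Gamma.$$

Since $w_j\ge0$, (5) gives $E\{I(z)-I_C(z)\}\le e^\Gamma(1-\lambda)I(z)$. Sum over $z$. ∎

### A.5 Proof of Theorem 4

By conditional independence, coarsening replaces each factor $p_0$ in $\mathrm{PSE}$ by the corresponding $\tilde p$ from the proof of Lemma 1. Draw the coarsenings independently, as in Theorem 1(a). That result holds for every outcome regression, so for mediator $i$ it says

$$E\,\tilde p=\lambda_{L_i}p_0+(1-\lambda_{L_i})p_1.$$

Expanding the product gives

$$E\,\mathrm{PSE}_C=\sum_{A}\ \prod_{i\in A}\lambda_{L_i}\prod_{i\notin A}(1-\lambda_{L_i})\ \mathrm{PSE}(A).$$

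Monotonicity makes every $\mathrm{PSE}(A)$ nonnegative. Keeping only $A=\{1,\dots,k\}$ proves the lower bound.

For sharpness, give mediator $i$ the model of Theorem 1(b) for $L_i$ classes, with common $K$ and $\psi$. Scale its increments so that $\sum_j\Delta^{(i)}_j=1$. Let $G_i(m)=\sum_{j\ge m}\Delta_j^{(i)}$, and take a binary outcome with

$$\mu_m=1-\prod_iG_i(m_i).$$

This model is monotone. Let $I_i$ and $I_{i,C}$ be the effects in the $i$th single-mediator model, and put $e_i=\sum_j\Delta_j^{(i)}u_j$. The means of $G_i$ under $p_1$, $p_0$ and $\tilde p$ are $e_i$, $e_i+I_i$ and $e_i+I_{i,C}$. Therefore

$$\frac{\mathrm{PSE}_C}{\mathrm{PSE}}=\frac{\prod_i(e_i+I_{i,C})-\prod_ie_i}{\prod_i(e_i+I_i)-\prod_ie_i}\ \le\ \prod_i\frac{e_i+I_{i,C}}{I_i}.$$

Since $D_j=(\psi-1)(1-v_j)u_j$ and $1-v_j\ge1/K$, we have $e_i/I_i\le K/(\psi-1)$. Theorem 1(b) gives $I_{i,C}/I_i\le\lambda_{L_i}K/(K-1)$. Take $\psi=K^2$ and let $K\to\infty$. ∎
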